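# Moment Matching Finds the Fast Regime of Elliptical Slice Sampling: Warm-Start Guarantees for Every Log-Concave Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive elliptical slice samplers set the location and scale of their reference distribution to estimates of the target mean and covariance. This is ideal for a Gaussian target, but for other targets a different choice could conceivably be far better. We bound how much better it can be.

Let the target be any log-concave distribution on $\mathbb R^P$, with no smoothness or conditioning assumption, and suppose that some Gaussian or Student-$t$ reference gives warm-start mixing time $\tau$. Then the moment-matched sampler has warm-start mixing time at most $\tau^q\,\mathrm{polylog}(P)$, for every fixed $q>2$, at fixed accuracy and fixed degrees of freedom. In particular, it mixes in polylogarithmic time whenever any reference does. It is also at most a polylogarithmic factor slower than any Gaussian random walk or preconditioned Crank–Nicolson sampler whose acceptance rate is bounded below. Approximate moments suffice.

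The proof places these mixing times between two functionals of one acceptance curve, using a localized form of Ehrhard's inequality. The results count iterations of kernels with frozen parameters and do not bound the time spent adapting.

## 1 Introduction

Elliptical slice sampling (ESS; Murray et al., 2010) and its generalization (GESS; Nishihara et al., 2014) need neither gradients nor a step size. They do need a reference distribution from which to draw their ellipses, and their speed depends heavily on it. For a Gaussian target, Marco and Tokdar (2026) proved that the right reference gives mixing time $O(\log P)$, whereas an inflated one needs at least order $\sqrt P/\log^2P$ iterations.

Marco and Tokdar asked whether fitting the reference to the shape of the target can uncover the best choice. Their adaptive sampler, AGESS, fits the first two moments, as does the method of Schär et al. (2024); covariance adaptation goes back to Haario et al. (2001). Their question has a part that no analysis of the learning process can settle. Suppose the moments are learned perfectly. Is the resulting sampler competitive with the best one available?

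Earlier theory gives little guidance. Geometric ergodicity of ESS (Natarovskii et al., 2021) and comparisons with ideal slice sampling (Power et al., 2024) do not rank references. The spectral gap bound of Andrieu et al. (2024) for the preconditioned Crank–Nicolson sampler (pCN; Cotter et al., 2013) assumes a smooth log-concave likelihood. Once the reference is adapted, the ratio of target to reference is generally not log-concave, and its slices are not convex. Optimal scaling theory supports covariance adaptation for random walks on affine images of product targets (Roberts and Rosenthal, 2001), and Hird et al. (2026) bound the cost of learning and using a preconditioner. We know of no result comparing moment-matched ESS with all other references on a general target.

We give such a comparison for every log-concave target, for mixing from a warm start. It has three parts.

1. **Acceptance implies mixing.** If a pCN step of squared size $s$ from the matched reference has acceptance rate $a$, then the matched slice sampler mixes in $1/(sa^q)$ iterations, up to logarithms, for any $q>2$.
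2. **Matching preserves acceptance.** Whatever acceptance rate another reference attains, the matched reference attains a constant fraction of it. Its step is smaller only by logarithms than the other's step in its slowest direction.
3. **Matching is polynomially optimal.** Consequently, the matched sampler loses at most a power arbitrarily close to two against every competitor. It loses only logarithms against Gaussian Metropolis samplers tuned to a fixed acceptance rate.

Section 2 defines the samplers and Section 3 states the results. Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the Supplementary Materials.

## 2 The Moment-Matched Elliptical Slice Sampler

**Assumption 1 (Log-Concavity).** The target $\mu$ is a log-concave probability density on $\mathbb R^P$, taken to vanish on the boundary of its support.

A *GESS kernel* has a reference density $\mathcal R$, which is either $\mathcal N(m,\Sigma)$ or $t_\nu(m,\Sigma)$. Let $(X,Z)$ follow the $2P$-dimensional law of the same family with location $(m,m)$ and scale $I_2\otimes\Sigma$. From $x$, the kernel draws $Z$ given $X=x$, and a threshold uniform on $(0,\mu(x)/\mathcal R(x))$. It then runs the usual Shrinkage Algorithm on the ellipse
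$$m+(x-m)\cos\theta+(Z-m)\sin\theta$$
until $\mu/\mathcal R$ exceeds the threshold. These are the transition kernels of AGESS.

We fix one such kernel $H$ and work in the affine coordinates in which it has $m=0$ and $\Sigma=I$. We write $\gamma=\mathcal N(0,I)$.

**Assumption 2 (Matched Moments).** In these coordinates, $X\sim\mu$ satisfies $|EX|\le1/2$ and $\|\operatorname{Cov}X-I\|_F\le1/2$.

Any consistent moment adaptation eventually satisfies this assumption. Since $E|X|^4=O(P^2)$ in isotropic position, so do the empirical moments of $O(P^2)$ independent draws, with probability $0.99$.

The competitors of $H$ are all GESS kernels and the following *Gaussian Metropolis samplers*. Let $g(x)=\exp(b^\top x-x^\top\Lambda x/2)$ with $\Lambda\succeq0$. For $A\succ0$, let $\varphi_A$ be the $\mathcal N(0,A)$ density, and let $g_y$ be the probability density proportional to $g(x)\varphi_A(y-x)$. From $x$, draw $Y\sim\mathcal N(x,A)$ and $X'\sim g_Y$, and accept with probability
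$$1\wedge\frac{(\mu/g)(X')}{(\mu/g)(x)}.$$

Constant $g$ gives random walk Metropolis with an arbitrary covariance. If $g\propto\mathcal N(m,\Sigma)$ and $A=(\sec\theta-1)\Sigma$, we obtain pCN with angle $\theta$.

For an integrable $\rho\ge0$, let $a^\rho(g,A)$ be the acceptance probability of the sampler with target $\rho$, integrated against $\rho$. Define the *acceptance curve* and two kinds of summary of it by
$$a(s)=a^\mu(\gamma,sI),\qquad T_1=\inf_{0<s\le1}\frac1{s\,a(s)},\qquad T_q=\inf_{0<s\le1}\frac1{s\,a(s)^q}.$$

For $0<\epsilon\le1/10$, the warm-start mixing time of a kernel $K$ is
$$\tau_\epsilon(K)=\min\{n:\ \|\mu_0K^n-\mu\|_{TV}\le\epsilon\ \text{ for all }\mu_0\le\mu/\epsilon\}.$$
We put $\tau(K)=\tau_{1/10}(K)$. Throughout, $q>2$ is arbitrary. The positive constants $c$ and $C$ depend only on $q$ and on the degrees of freedom of the samplers involved.

## 3 Mixing Times of the Moment-Matched Sampler

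An average acceptance rate could hide a large region in which the chain barely moves. Our first result limits this.

Write $V=-\log(\mu/\gamma)$, so that $V+|x|^2/2$ is convex. Take independent $X\sim\mu$, $\xi,\xi'\sim\gamma$ and $E_0\sim\mathrm{Exp}(1)$, and set
$$W=\frac{X+\sqrt s\,\xi}{1+s},\qquad \sigma^2=\frac s{1+s},\qquad \gamma_w=\mathcal N(w,\sigma^2I),\qquad O=W+\frac{\xi'}{\sqrt t}.$$
The pCN proposal is a draw from $\gamma_W$. Given $W$ and the slice level, it is accepted with probability
$$\alpha=\alpha(W,V(X)+E_0),\qquad\text{where }\alpha(w,v)=\gamma_w\{V\le v\}.$$
Thus $E\alpha=a(s)$. Conditioning on $O$ restricts attention to a wide Gaussian window.

**Proposition 1 (Reverse Hölder Inequality).** *Under Assumption 1, there is $p=p(q)>0$ such that, for $t\le1$ and $s\le ct$,*
$$E[\alpha^{-p}\mid O]\le C\,E[\alpha\mid O]^{-pq}.$$

Typical acceptance probabilities are therefore at least of order $a(s)^q$. The next result also excludes a thin wall of low acceptance. Let $\mathcal E_s(f)=E(f(X_1)-f(X_0))^2$ for the stationary pCN chain with parameters $(\gamma,sI)$.

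**Proposition 2 (Weak Poincaré Inequality).** *Suppose Assumptions 1 and 2 hold. Let $\eta\in(0,1/2)$ and $a\in(0,1]$, and put $t=c\eta^2/\{\log(2P)\log^2(2/a)\}$. If $s\le ct$ and $a(s)\ge a$, then every measurable $f:\mathbb R^P\to[0,1]$ satisfies*
$$\operatorname{Var}_\mu f\le C\eta+\frac{C\eta^{-C}}{s\,t\,a^{q}}\,\mathcal E_s(f).$$

The Shrinkage Algorithm competes with all step sizes at once, so it inherits the best of these bounds.

**Theorem 1 (Upper Bound).** *Under Assumptions 1 and 2,*
$$\tau_\epsilon(H)\le C\epsilon^{-C}\,T_q\log^C(2PT_q).$$

We next turn to the competitors. This is where the moments play their essential role.

**Proposition 3 (Change of Reference).** *Suppose Assumptions 1 and 2 hold. Let $0\le\rho\le\mu$ and $\delta\in(0,1/2)$, and let $s\le1$ satisfy $sI\preceq A$ and $s\Lambda\preceq I$. If $a^\rho(g,A)\ge\delta$, then*
$$a^\rho(\gamma,s'I)\ge\tfrac1{12}\,a^\rho(g,A)\qquad\text{for all }s'\le\frac{s}{C\log^C(3P/\delta)}.$$

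**Theorem 2 (Lower Bound).** *Suppose Assumptions 1 and 2 hold. Let $K$ be any GESS kernel or Gaussian Metropolis sampler for $\mu$, and let $\tau=\tau(K)$. Then*
$$T_1\le C\tau\log^C(2P\tau).$$
*If $K$ is a Gaussian Metropolis sampler with stationary acceptance rate $\bar a$, then also*
$$T_q\le C\bar a^{1-q}\,\tau\log^C(2P\tau).$$

Since $T_q\le T_1^q$, the two bounds combine into the main result.

**Theorem 3 (Polynomial Optimality of Moment Matching).** *Suppose Assumptions 1 and 2 hold, and let $q>2$. For every GESS kernel or Gaussian Metropolis sampler $K$ for $\mu$,*
$$\tau_\epsilon(H)\le C\epsilon^{-C}\,\tau(K)^q\log^C(2P).$$
*For a Gaussian Metropolis sampler with stationary acceptance rate $\bar a$,*
$$\tau_\epsilon(H)\le C\epsilon^{-C}\,\bar a^{1-q}\,\tau(K)\log^C(2P\tau(K)).$$

The competitor may be chosen with complete knowledge of $\mu$. In particular, the second bound covers every Gaussian random walk tuned to the customary acceptance rate $0.234$.

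## 4 Illustrative Examples

In these examples the moments are matched exactly.

### 4.1 Targets Close to Gaussian in Fisher Information

Suppose $\mu$ is log-concave and positive everywhere, and let $J=E_\mu|\nabla V|^2$. Write $\mu_w$ for the law of $X$ given $W=w$. Pinsker's inequality and the Gaussian logarithmic Sobolev inequality give
$$a(s)\ge1-2E\|\mu_W-\gamma_W\|_{TV}\ge1-\sqrt{sJ}.$$
Hence $T_q\le C(1+J)$, without any bound on the Hessian.

For affine images of $\mu\propto\exp(-|x|^r)$ with fixed $r\ge1$,
$$J=\frac{r^2\,\Gamma\{(P+2r-2)/r\}\,\Gamma\{(P+2)/r\}}{P\,\Gamma(P/r)^2}-P=O(1).$$
These elliptically contoured targets therefore have polylogarithmic warm-start mixing time.

### 4.2 Product Targets

Let $\mu=\mu_1^{\otimes P}$, where $\mu_1$ is a fixed, standardized, positive, non-Gaussian log-concave density with finite Fisher information. Let $v_1>0$ be the variance of $\sqrt{\mu_1/\gamma}$ under the one-dimensional standard Gaussian.

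Bounding a minimum by a geometric mean and expanding in Hermite polynomials gives
$$a(s)\le\{1-v_1s/(1+s)\}^P.$$
Thus $T_1\ge v_1P$, while Section 4.1 gives $T_q=O(P)$. Here moment matching is optimal up to logarithms, and no choice of reference avoids essentially linear growth in $P$.

## 5 Discussion

For log-concave targets and warm starts, the fast regime cannot be hidden from moment adaptation. If the matched sampler needs polynomially many iterations in $P$, then so does every other Gaussian or Student-$t$ reference with fixed degrees of freedom. Improving on this requires a different kind of move.

The results have three limitations. First, they concern warm starts and are polynomial in $1/\epsilon$, so they do not imply a spectral gap. Second, they describe the kernels that adaptation aims for, and they count iterations rather than likelihood evaluations. Third, we do not know whether the exponent in the first bound of Theorem 3 can be lowered.

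# Supplementary Materials

When a parameter $\delta\in(0,1/2)$ is in use, we put $\ell=\log(3P/\delta)$ and write $B_1\lesssim B_2$ for $B_1\le C\ell^CB_2$. The total mass of a measure $F$ is $|F|$.

## S1 Review of Log-Concave Distributions

We use the Prékopa–Leindler inequality, the log-concavity of marginals, and the following facts.

**Property 1 (Brascamp and Lieb, 1976).** A density proportional to $e^{-t|x|^2/2}$ times a log-concave function has Poincaré constant at most $1/t$.

**Property 2 (Klartag, 2023; Gromov and Milman, 1983).** A log-concave vector $X\in\mathbb R^P$ has Poincaré constant $\kappa\le C\|\operatorname{Cov}X\|\log(2P)$. Every 1-Lipschitz $f$ satisfies $E\exp\{(f-Ef)/(C\sqrt\kappa)\}\le2$.

**Property 3 (Carbery and Wright, 2001).** Under a log-concave law $Q$, every polynomial $R$ of degree at most four satisfies $\|R\|_p\le Cp^4\|R\|_1$ for $p\ge1$, and $Q(|R|\le u\|R\|_1)\le Cu^{1/4}$.

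By Markov's inequality, $|R|\lesssim E_Q|R|$ outside an event of probability $\delta/16$. By Hölder's inequality, $\tilde E|R|\lesssim E_Q|R|$ for any probability law $\tilde Q\le Q/\delta$.

**Property 4 (Lovász and Vempala, 2007; Bobkov, 1996).** An isotropic log-concave density on $\mathbb R^k$ is at most $(Ck)^{k/2}$. On the line, a log-concave density composed with its quantile function is concave.

**Property 5 (Needle Decomposition; Klartag, 2017).** Let $\int\psi=0$ and $\int(1+|x|)|\psi|<\infty$. Lebesgue measure on $\mathbb R^P$ is a mixture of measures against which $\psi$ integrates to zero. Each is either a point mass or has a log-concave density on an interval of a line.

The accepted moves of a Gaussian Metropolis sampler with target $\rho$ are described by the *flux*
$$F^\rho_{g,A}(x,x',y)=\min\{\rho(x)\varphi_A(y-x)g_y(x'),\ \rho(x')\varphi_A(y-x')g_y(x)\}.$$
It is symmetric in $x$ and $x'$, superadditive in $\rho$, and has mass $a^\rho(g,A)$. We integrate out $y$ when convenient and write
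$$\mathcal E(F,f)=\int(f(x)-f(x'))^2\,dF.$$
For a kernel $K$ with target $\rho$, $\mathcal E(K,f)$ refers to the measure $\rho(dx)K(x,dx')$.

**Lemma 1 (Monotonicity).** *If $A'\preceq A$, then $F^\rho_{g,A'}(\Omega\times\Omega)\ge F^\rho_{g,A}(\Omega\times\Omega)$ for every Borel set $\Omega$. In particular, $a(s)$ is nonincreasing.*

*Proof.* With $B_u=\Omega\cap\{\rho/g>u\}$,
$$F^\rho_{g,A}(\Omega\times\Omega)=\int_0^\infty\!\!\int\frac{\{(g\mathbf 1_{B_u})*\varphi_A\}^2}{g*\varphi_A}\,dy\,du.$$
Since $(p,r)\mapsto p^2/r$ is convex, further convolution decreases the inner integral. ∎

## S2 Properties of the Shrinkage Algorithm

Let $K$ be ESS with a Gaussian reference $N$ and an integrable, lower semicontinuous target $\rho$. Let $F_\theta$ be the flux of the Metropolis sampler that proposes the point at angle $\theta$ on the ellipse. The first assertion below is due to Hasenpflug et al. (2025).

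**Lemma 2.** *The kernel $K$ is reversible and positive semidefinite. For $f$ with values in $[0,1]$ and $0<h\le\pi$,*
$$\mathcal E(K,f)\le4\int_0^\pi\mathcal E(F_\theta,f)\frac{d\theta}\theta,\tag{1}$$
$$\frac1h\int_0^h\mathcal E(F_\theta,f)\,d\theta\le4\log(1/\delta)\,\mathcal E(K,f)+\delta|\rho|.\tag{2}$$

*Proof.* The state, auxiliary variable and threshold have joint measure $N(dx)N(dz)\mathbf 1\{0<y<(\rho/N)(x)\}dy$. Rotation along the ellipse preserves $N\otimes N$. It therefore suffices to argue on one circle, with an open slice $S$ and Lebesgue measure on $S$ as the target.

Let points arrive on the circle as a unit-rate Poisson process. Points outside $S$ cut the circle into cells. Started at $a\in S$, the algorithm returns the first point of $S$ that arrives in the current cell $I_t(a)$. Given the cuts, its transition density on $S$ is
$$\int_0^\infty\mathbf 1\{b\in I_t(a)\}\exp\Big(-\int_0^t|S\cap I_u(a)|\,du\Big)dt.$$
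This is a mixture of kernels $\mathbf 1_I(a)\mathbf 1_I(b)$, so it is symmetric and positive semidefinite.

A point at angle $\theta$ from $a$ can be returned only if one of the two arcs joining it to $a$ is empty when it arrives. The transition density is thus at most $1/\theta+1/(2\pi-\theta)$, which gives (1).

For (2), take $a,b\in S$ with $0<b-a\le h$, put $L_{ab}=|S\cap[a,b]|$, and run the algorithm from both with the same points. The outputs agree if the first arrival in $[a,b]$ lies in $S$. This has probability at least $L_{ab}/h$. Writing $D(a)$ for the expected squared change of $f$ from $a$, we get
$$(f(a)-f(b))^2\le2h\{D(a)+D(b)\}/L_{ab}.$$
With either endpoint fixed, $L_{ab}$ maps Lebesgue measure on $S$ to Lebesgue measure on a subinterval of $[0,h]$. After division by $h$, pairs with $L_{ab}<\delta h$ contribute at most $\delta|S|$. The others contribute at most $4\log(1/\delta)\int_SD$. ∎

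A Student-$t$ reference reduces to the Gaussian case. Put
$$j(x)=\log\frac{\nu+(x-m)^\top\Sigma^{-1}(x-m)}{\nu+P}.$$
To draw $Z$ given $x$, draw $j=j(x)-\log\{\chi^2_{\nu+P}/(\nu+P)\}$ and then $Z\sim N_j=\mathcal N(m,e^j\Sigma)$. The density $\pi(j\mid x)$ has exponential tails about $j(x)$. By Stirling's formula,
$$\pi(j\mid x)\le C\sqrt P,\qquad \pi(j\mid x)\ge c\sqrt P\quad\text{if }|j-j(x)|\le2/\sqrt P.\tag{3}$$

Let $\rho_j=\mu\,\pi(j\mid\cdot)$. By Bayes' rule, $\rho_j/N_j\propto\mu/\mathcal R$. Given $j$, the GESS kernel $K$ is therefore the ESS kernel $K_j$ with target $\rho_j$ and reference $N_j$. It follows that $K$ is reversible and positive semidefinite, and that
$$\mathcal E(K,f)=\int\mathcal E(K_j,f)\,dj,\qquad\int\rho_j\,dj=\mu.\tag{4}$$

## S3 Proofs of Theorems and Propositions

### S3.1 Proposition 1

The function $V$ is only semiconvex, so we can afford to combine only nearby points of its sublevel sets. We show that Ehrhard's (1983) inequality survives this restriction. The computation follows Borell (2003); see van Handel (2018) for a stochastic interpretation. The added observation is that the two arguments separate by only a bounded distance. Paouris and Valettas (2018) earlier used Ehrhard's inequality to control deviations of convex functions.

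Let $\Phi$ be the standard normal distribution function.

**Lemma 3 (Localized Ehrhard Inequality).** *Let $\lambda_0,\lambda_1>0$ sum to one, and let $A_0,A_1$ be Borel sets with $\gamma(A_i)=e^{-k_i}>0$. Put*
$$z=\sum_i\lambda_i\sqrt{2k_i},\qquad M=z+1,\qquad M'=2M/\min_i\lambda_i.$$
*Then $\{\lambda_0x_0+\lambda_1x_1:\ x_i\in A_i,\ |x_0-x_1|\le5M'\}$ contains a compact set of Gaussian measure at least $\Phi(-z)/2$.*

*Proof.* Choose compact $A_i'\subset A_i$ with $\Phi(M)\gamma(A_i')\ge e^{-k_i}/2\ge\Phi(-\sqrt{2k_i})$. Let $B$ be the compact set of restricted combinations formed from $A_0'$ and $A_1'$.

For small $r>0$, choose smooth $f_i$ with values in $[\Phi(-M'),\Phi(M)]$, maximal on $A_i'$ and minimal outside its $r$-neighborhood. Choose smooth $f$ with values in $[\Phi(-M),\Phi(M)]$, maximal on the $r$-neighborhood of $B$ and minimal outside its $2r$-neighborhood. Put $u_i=\Phi^{-1}(f_i*\varphi_{tI})$ and $u=\Phi^{-1}(f*\varphi_{tI})$, and define
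$$D(t,x_0,x_1)=u(t,\lambda_0x_0+\lambda_1x_1)-\sum_i\lambda_iu_i(t,x_i).$$

We have $D(0,x_0,x_1)\ge0$ whenever $|x_0-x_1|\le4M'$. Indeed, if both $x_i$ are within $r$ of $A_i'$, then the first term equals $M$. Otherwise the sum is at most $-M$.

Each of $u,u_0,u_1$ solves $2\partial_tu=\Delta u-u|\nabla u|^2$. Using $\nabla_{x_i}D=\lambda_i(\nabla u-\nabla u_i)$, we obtain
$$\partial_tD=\tfrac12\sum_{k=1}^P(\partial_{x_{0,k}}+\partial_{x_{1,k}})^2D+\sum_ib_i\cdot\nabla_{x_i}D-\tfrac12|\nabla u|^2D,$$
where $b_i=-\tfrac12u_i(\nabla u+\nabla u_i)$. The coefficients are bounded and Lipschitz.

By the Feynman–Kac formula, $D(1,0,0)$ is a positively weighted expectation of $D(0,X_0,X_1)$. Here $X_0$ and $X_1$ are the endpoints of diffusions started at zero, driven by the *same* Brownian motion, with time-reversed drifts $b_i$.

The Neyman–Pearson lemma gives $|\nabla u|,|\nabla u_i|\le t^{-1/2}$. Hence $|b_i|\le M't^{-1/2}$, and $|X_0-X_1|\le4M'$ almost surely. Thus $D(1,0,0)\ge0$, which gives $\int f\,d\gamma\ge\Phi(-z)$. Letting $r\to0$ yields
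$$\gamma(B)\ge\Phi(-z)-\Phi(-z-1)\ge\Phi(-z)/2.\qquad∎$$

*Proof of Proposition 1.* Choose $p\in(0,1)$ with $q(1-p)>2$, and choose the weights so that $\lambda_0/\lambda_1=pq$. Then
$$\vartheta:=\lambda_0/2+\lambda_1/(1-p)<1.$$

The pair $(W,V(X)+E_0)$ has density proportional to $e^{-(1+s)|w|^2/2-v}\alpha(w,v)$. Condition on $O$, substitute $u=v+(1+t)|w|^2/2$, and write $\tilde\alpha(w,u)=\alpha(w,v)$. The conditional density is $\chi\tilde\alpha$, where
$$\chi(w,u)\propto\exp(-u-s|w|^2/2+t\,O^\top w)$$
is log-concave.

Take two points $(w_i,u_i)$ with $\tilde\alpha(w_i,u_i)=e^{-k_i}>0$, and let $(\bar w,\bar u)$ be their $\lambda$-average. For $x_i=w_i+\sigma\xi_i$, semiconvexity gives
$$V\Big(\sum_i\lambda_ix_i\Big)\le\sum_i\lambda_iV(x_i)+\frac{\lambda_0\lambda_1}2\Big\{(1+t)|w_0-w_1|^2+(1+t^{-1})\sigma^2|\xi_0-\xi_1|^2\Big\}.$$
The substitution absorbs the term in $|w_0-w_1|^2$ exactly. Applying Lemma 3 to the two slices in the $\xi$ variable therefore gives
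$$\tilde\alpha\big(\bar w,\ \bar u+C(s/t)(1+z^2)\big)\ge\Phi(-z)/2.$$

Define $\beta(w,u)=\int_0^\infty e^{-2r}\tilde\alpha(w,u+r)\,dr$. Then $\int\chi\beta=1$. Since $\tilde\alpha$ increases in $u$,
$$\beta(\bar w,\bar u)\ge c\exp\{-z^2/2-z-C(s/t)z^2\}.$$
By Cauchy–Schwarz, $z^2/2\le\vartheta\{2\lambda_0k_0+(1-p)\lambda_1k_1\}$. Because $\vartheta<1$, for sufficiently small $s/t$ we obtain
$$\beta(\bar w,\bar u)\ge c\,\tilde\alpha(w_0,u_0)^{2\lambda_0}\,\tilde\alpha(w_1,u_1)^{(1-p)\lambda_1}.$$
The Prékopa–Leindler inequality now yields
$$1\ge c\Big(\int\chi\tilde\alpha^2\Big)^{\lambda_0}\Big(\int\chi\tilde\alpha^{1-p}\Big)^{\lambda_1}=c\,E[\alpha\mid O]^{\lambda_0}E[\alpha^{-p}\mid O]^{\lambda_1}.\qquad∎$$

### S3.2 Proposition 2

Passing to a Gaussian window before applying isoperimetry follows the approach of Chen and Eldan (2022) to hit-and-run. The variable $W$ is a rescaling of the auxiliary variable of Lee et al. (2021). A subscript $O$ denotes conditioning on $O$.

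*Step 1: choosing windows.* Let $p_W$ be the density of $W$, and let $G$ take values in $[0,1]$ with $\bar G=EG(W)>0$. By Property 2 and Kantorovich duality, the 1-Wasserstein distance between $p_W$ and $Gp_W/\bar G$ is at most $C\sqrt{\log(2P)}\log(2/\bar G)$. After convolution with $\varphi_{I/t}$, their total variation distance is at most $\sqrt t$ times this. Hence
$$E|E_OG-\bar G|\le C\sqrt{t\log(2P)}\ \bar G\log(2/\bar G).$$
Apply this to the conditional means of $\alpha$, $f(X)$ and $f(X)^2$ given $W$. With probability at least $1/2$,
$$E_O\alpha\ge a/2,\qquad\operatorname{Var}_Of(X)\ge\operatorname{Var}_\mu f-\eta.\tag{5}$$
Fix such a value of $O$.

*Step 2: truncating the likelihood ratio.* Let $R_w=\mu_w/\gamma_w$. Since $\int e^{-V}d\gamma_w\ge e^{-v}\alpha(w,v)$, we have $R_W(X)\le e^{E_0}/\alpha$. Proposition 1, applied with some $q'\in(2,q)$, gives
$$\Pr\nolimits_O\{R_W(X)>M\}\le\eta^3/16,\qquad M=C\eta^{-C}a^{-q'}.$$

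Put $k_w=\min(\mu_w,M\gamma_w)$ and $o(w)=\int k_w$, so that $E_O(1-o)\le\eta^3/16$. Let $\bar f(w)$ be the mean of $f$ under $k_w/o(w)$, and let $D(w)$ be $o(w)^2$ times its variance. The inequality $\min(R,R')\ge(R\wedge M)(R'\wedge M)/M$ gives
$$\mathcal E_s(f)\ge2E\,D(W)/M.\tag{6}$$
Also, since $k_w\le\mu_w$,
$$E_O(f(X)-\bar f(W))^2\le E_O\{2(1-o)+D\}.\tag{7}$$

Along any line, the derivative of $\bar f$ is almost everywhere the covariance of $f$ with the derivative of $\log k_w$. The latter is a component of $(x-E_{\mu_w}X)/\sigma^2$ or of $(x-w)/\sigma^2$. Where $o\ge1/2$, we have $k_w/o\le2\mu_w$ and $k_w/o\le2M\gamma_w$. Property 1 gives $\operatorname{Cov}\mu_w\preceq sI$, so the second moment of that derivative is at most $C\log(2M)/s$. Thus
$$|\bar f'|^2\le C\log(2M)\,D/s\qquad\text{where }o\ge1/2.\tag{8}$$

*Step 3: excluding thin walls.* The functions $p_W(w)\mu_w(x)$ and $p_W(w)\gamma_w(x)$ are jointly log-concave, and so is their minimum. Hence, if $p_O$ is the density of $W$ given $O$, then $p_O\,o$ is log-concave.

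Apply Property 5 to $(\bar f-E_O\bar f)p_O$. This writes $p_O$ as a mixture of probability measures on needles, on each of which $\bar f$ has the same mean. So $\operatorname{Var}_O\bar f$ is the average of the needle variances. Point masses contribute nothing, and needles on which $1-o$ has mean above $\eta^2/16$ have total weight at most $\eta$.

Consider any other needle, parametrized by its quantile $u$, and let $I(u)$ be its density. Fix $u\in[\eta,1-\eta]$. On each side of $u$, within distance $\eta/4$, there is a point with $o\ge3/4$. At these two points $I\ge3I(u)/4$, by Property 4. The product $Io$ is unimodal, because it is log-concave in arc length. Therefore $o(u)\ge9/16$.

Thus (8) holds throughout the central part of the needle. By Property 1 on that part, the needle variance is at most $2\eta$ plus $C\log(2M)/(st)$ times the needle mean of $D$. Averaging over needles and using (5) and (7), we find
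$$\operatorname{Var}_\mu f\le C\eta+\frac{C\log(2M)}{st}\,E_OD.$$
Average over the windows satisfying (5), apply (6), and note that $M\log(2M)\le C\eta^{-C}a^{-q}$. ∎

### S3.3 Proposition 3

Put $r(x)=(\Lambda-I)x-b$. For $A=sI$, $Y=X+\sqrt s\,\xi$ and $W=Y/(1+s)$, direct calculation gives
$$g_Y=\mathcal N\big(W-d,\ s(I+s\Lambda)^{-1}\big),\qquad d=s(I+s\Lambda)^{-1}r(W).\tag{9}$$
Under Assumption 2, the residual $R=X-W=(sX-\sqrt s\,\xi)/(1+s)$ satisfies
$$ERR^\top\preceq CsI,\qquad|ER|\le s,\qquad\|ERW^\top\|_F\le s.\tag{10}$$
The last bound holds because $ERW^\top=s(EXX^\top-I)/(1+s)^2$.

**Lemma 4 (Nearby References).** *Suppose Assumptions 1 and 2 hold. Let $B\ge1$ and $\|\Lambda-I\|_F\le B$, and let $|r|^2\le B$ on $\Omega$. If $s\le1/(C\ell^CB)$ and $\rho\le\mu$, then every $\psi(x,x')\in[0,1]$ supported on $\Omega\times\Omega$ satisfies*
$$\int\psi\,dF^\rho_{g,sI}\le3\int\psi\,dF^\rho_{\gamma,sI}+\delta/4.$$
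*The same holds with $g$ and $\gamma$ exchanged.*

*Proof.* By (10), $E|(\Lambda-I)R|^2\le CsB^2$. By Property 3, outside an event of probability $\delta/16$, $X\in\Omega$ implies $|r(W)|^2\le4B$.

In that case, standardize $\gamma_W$. By (9), the mean of $g_Y$ then has norm at most $C\sqrt{sB}$, and its precision is within $CsB$ of $I$ in Frobenius norm. The quadratic $\log(g_Y/\gamma_W)$ has $L^1$ norm at most $C\sqrt{sB}$ under either Gaussian. It therefore lies in $[-1,1]$ outside probability $\delta/16$.

Each flux is symmetric and dominated by its proposal law. So, apart from mass $\delta/4$, this bound holds at both endpoints, and there the two flux densities differ by a factor of at most $e<3$. ∎

*Proof of Proposition 3.* By Lemma 1 we may take $A=sI$. Let $\tilde E$ denote expectation under the normalized flux. This law is symmetric in $X$ and $X'$. It is at most $Q/\delta$, where $Q$ is the log-concave law of $X\sim\mu$, $Y\sim\mathcal N(X,sI)$ and $X'\sim g_Y$. Unmarked expectations refer to $Q$.

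Put $R'=X-(W-d)$, so that $d=R'-R$. By symmetry, $R'$ may be replaced under $\tilde E$, jointly with $Y$, by $X'-(W-d)$. Under $Q$, this last vector is centered Gaussian, independent of $Y$, with covariance at most $sI$.

In an eigenbasis of $\Lambda$, we have $d_i=\beta_iW_i+\text{constant}$, where $\beta_i=s(\Lambda_i-1)/(1+s\Lambda_i)$. Order the coordinates so that $1\ge|\beta_1|\ge|\beta_2|\ge\cdots$. Let $d_H$ consist of the first $k=\min(P,\lceil2\ell\rceil)$ coordinates, and $d_T$ of the rest. Property 3 and (10) give
$$\tilde E|d_H|^2\lesssim s.$$

Suppose $P>k$. By Property 4, the first $k$ coordinates of $W$ lie in any given ball of small constant radius with $Q$-probability at most $2^{-k}\le\delta/2$. So $|d_H|\ge c|\beta_k|$ on at least half of the flux, and $\beta_k^2\lesssim s$.

Let $N^2=E|d_T|^2$. Property 2 gives $\operatorname{Var}|d_T|^2\lesssim\beta_k^2N^2\lesssim sN^2$. Hence, by Property 3,
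$$\big|N^2-\tilde E|d_T|^2\big|\lesssim\sqrt s\,N.\tag{11}$$

Pad $d_T$ with zeros and write $d_T=B_TW+d_0$. Since $\operatorname{Cov}W\succeq3I/8$, we have $\|B_T\|_F+|d_0|\le CN$. The matched-moment bounds (10) then give
$$|E\,d_T^\top R|\le CsN.$$
The gradient of $d_T^\top R$ in $(X,\xi)$ has squared norm at most $C(|B_TR|^2+s|d_T|^2)$, whose mean is at most $CsN^2$. Properties 2 and 3 give $\tilde E|d_T^\top R|\lesssim\sqrt s\,N$. The Gaussian replacement above gives the same bound for $d_T^\top R'$.

Since $|d_T|^2=d_T^\top(R'-R)$, it follows that $\tilde E|d_T|^2\lesssim\sqrt s\,N$. With (11), this yields $N^2\lesssim s$.

Whether or not $P>k$, we now have $\tilde E|d|^2\lesssim s$ and $\sum_i\beta_i^2\lesssim1$. Because $s\Lambda\preceq I$ and $r(X)=r(W)+(\Lambda-I)R$,
$$\|\Lambda-I\|_F\lesssim1/s,\qquad\tilde E|r(X)|^2\lesssim1/s.$$
Choose $B\lesssim1/s$ so large that $\|\Lambda-I\|_F\le B$ and that, with $\Omega=\{|r|^2\le B\}$, the set $\Omega\times\Omega$ carries half of the flux. Lemma 1 preserves this mass at step size $s'$. Lemma 4 then gives
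$$a^\rho(\gamma,s'I)\ge\tfrac13\{a^\rho(g,A)/2-\delta/4\}\ge a^\rho(g,A)/12.\qquad∎$$

### S3.4 Theorem 1

Choose $s_*\le1$ with $1/\{s_*a(s_*)^q\}\le2T_q$. Put $\eta=c\epsilon^4$ and $\delta=\{\epsilon/(PT_q)\}^{C'}$, with $C'$ large, and let $s_0=s_*\eta^2/(C\ell^C)$. By Lemma 1 and Proposition 2, for all $s\in[s_0/2,s_0]$ and all $f$ with values in $[0,1]$,
$$\operatorname{Var}_\mu f-C\eta\lesssim\epsilon^{-C}T_q\,\mathcal E_s(f).\tag{12}$$
We claim that
$$\frac2{s_0}\int_{s_0/2}^{s_0}\mathcal E_s(f)\,ds\lesssim\mathcal E(H,f)+\delta.\tag{13}$$
For a Gaussian reference, this is (2) after the substitution $s=\sec\theta-1$.

For a Student-$t$ reference, Assumption 2 and Property 2 give $E(|X|^2-P)^2\lesssim P$. So $\Omega=\{\,||x|^2-P|\le C\ell^C\sqrt P\,\}$ has probability at least $1-\delta$, and $P\lesssim\nu+|x|^2$ on $\Omega$. The pCN proposal satisfies $E(|X'|^2-|X|^2)^2\lesssim sP$. By Property 3 and the choice of $s_0$, the set
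$$G=\{(x,x')\in\Omega^2:\ |j(x)-j(x')|\le P^{-1/2}\}$$
carries all but $3\delta$ of $F^\mu_{\gamma,sI}$.

Let $\mathcal J$ be the $P^{-1/2}$-neighborhood of $j(\Omega)$. For $j\in\mathcal J$, we have $|j|+|e^{-j}-1|\lesssim P^{-1/2}$. Thus Lemma 4 applies to $g=N_j$ on $\Omega$, with $B\lesssim1$. Set
$$\psi_j=(f(x)-f(x'))^2\,\mathbf 1_G\,\mathbf 1\{|j-j(x)|\le P^{-1/2}\}.$$
By (3) and Lemma 4,
$$\mathcal E(F^{\rho_j}_{N_j,sI},f)\ge c\sqrt P\int\psi_j\,dF^\mu_{N_j,sI}\ge c\sqrt P\Big(\int\psi_j\,dF^\mu_{\gamma,sI}-\delta\Big).$$
Integrating over $\mathcal J$ gives
$$\mathcal E_s(f)\lesssim\delta+\int_{\mathcal J}\mathcal E(F^{\rho_j}_{N_j,sI},f)\,dj.$$
Average over $s$, apply (2) for each $j$ with $s=e^j(\sec\theta-1)$, and use (4). This proves (13).

By (12), (13) and the choice of $\delta$,
$$\operatorname{Var}_\mu f-C\eta\lesssim\epsilon^{-C}T_q\,\mathcal E(H,f).$$
Apply this to $H^nf$, where $f=\epsilon\,d\mu_0/d\mu$. Since $H$ is positive semidefinite, the spectral theorem gives $\mathcal E(H,H^nf)\le2/n$. Hence $\operatorname{Var}_\mu H^nf\le4\epsilon^4$ for some $n\lesssim\epsilon^{-C}T_q$ that does not depend on $\mu_0$. For this $n$,
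$$\|\mu_0H^n-\mu\|_{TV}\le(\operatorname{Var}_\mu H^nf)^{1/2}/(2\epsilon)\le\epsilon.\qquad∎$$

### S3.5 Theorems 2 and 3

*Proof of Theorem 2.* Assume $\tau<\infty$, and put $\delta=c_0/(P\tau)^2$ with $c_0$ small.

For any unit vector $v$ and any $m$, the variable $|v^\top(X-m)|$ has density at most $C$. Let $f$ be the piecewise linear function of this variable that equals zero below its first quartile and one above its third. Its slope is at most $C$.

Started from $\mu(\cdot\mid f=0)$, the chain is in $\{f=1\}$ after $\tau$ steps with probability at least $0.15$. Reversibility gives $\mathcal E(K^\tau,f)\le\tau\,\mathcal E(K,f)$. Therefore
$$\mathcal E(K,f)\ge c/\tau.\tag{14}$$

*Gaussian Metropolis samplers.* Let $v$ be an eigenvector for the smallest eigenvalue $u$ of $(A^{-1}+\Lambda)^{-1}$. Put $s=u\wedge1$, so that $sI\preceq A$ and $s\Lambda\preceq I$.

Apart from flux mass $\delta$, both endpoints of a move lie within $C\sqrt{u\ell}$ of the mean of $g_Y$ in direction $v$. So (14) gives $1/\tau\lesssim s\bar a$, and also $\bar a\ge\delta$. Proposition 3 supplies $s'$ with $s\lesssim s'$ and $a(s')\ge\bar a/12$. Both assertions follow.

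*GESS kernels.* We treat a Student-$t$ reference $t_\nu(m,\Sigma)$; the Gaussian case is the same argument with the single label $j=0$. By Property 3 and the tails of $\pi(j\mid x)$, there is an interval $\mathcal J$ of length $C\ell$ with $\int_{\mathcal J^c}|\rho_j|\,dj\le\delta$.

Let $v$ be an eigenvector for the smallest eigenvalue $\lambda$ of $\Sigma$, and center $f$ at the location $m$. For the flux $F_{j,\theta}$ at label $j$ and angle $\theta$, put
$$u=(1-|\cos\theta|)e^j\lambda.$$
Let $a_j(u)$ be the mass of the flux at the acute angle corresponding to $u$, or zero if there is no such angle.

The mass at the supplementary angle is no larger. Indeed, the mass at angle $\theta$ is an integral over slices of $\sum_nh_n\cos^n\theta$, where $h_n\ge0$ are the Hermite weights of the slice.

Write $\tilde x=v^\top(x-m)$. Under the proposal, $\tilde x'-\tilde x\cos\theta$ is centered Gaussian with variance between $u$ and $2u$, and its absolute value is at least $|\tilde x'|-|\tilde x|$. By symmetry of the flux,
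$$\mathcal E(F_{j,\theta},f)\le Cu|\rho_j|,\qquad\mathcal E(F_{j,\theta},f)\lesssim(u\wedge1)a_j(u)+\delta|\rho_j|.$$
For $u\ge1$, we also have $\int a_j(u)\,dj\le Cu^{-1/3}$. To see this, note that $|v^\top x|>u^{1/6}$ has $\mu$-probability at most $Cu^{-1/3}$, while a proposal lands in the complementary slab with probability at most $Cu^{-1/3}$.

Insert these bounds into (1) and (4), using $d\theta/\theta\le C|du|/u$. The ranges $u<\delta$ and $u>\delta^{-3}$ contribute at most $C\delta$. By (14),
$$\frac1\tau\lesssim\int_\delta^{\delta^{-3}}(u\wedge1)\int_{\mathcal J}a_j(u)\,dj\,\frac{du}u.$$
So for some $u$, with $s=u\wedge1$,
$$1/\tau\lesssim s\int_{\mathcal J}a_j(u)\,dj.$$
By the choice of $\delta$, this remains true after restricting to $\mathcal J'=\{j\in\mathcal J:\ a_j(u)\ge C\delta\sqrt P\}$.

At the acute angle, the proposal has $A=(\sec\theta-1)e^j\Sigma\succeq sI$ and $s\Lambda=se^{-j}\Sigma^{-1}\preceq I$. By (3), Proposition 3 applies to $\rho_j/(C\sqrt P)$ for each $j\in\mathcal J'$, with a common $s'$ satisfying $s\lesssim s'$. Superadditivity of the flux gives
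$$a(s')\ge\int_{\mathcal J'}a^{\rho_j}(\gamma,s'I)\,dj\ge\frac1{12}\int_{\mathcal J'}a_j(u)\,dj.$$
Hence $T_1\le1/\{s'a(s')\}\lesssim\tau$. ∎

*Proof of Theorem 3.* For the first bound, apply Theorems 1 and 2 with some $q'\in(2,q)$. Use $T_{q'}\le T_1^{q'}$, and absorb the powers of $\log\tau(K)$ into $\tau(K)^{q-q'}$. For the second bound, use the second assertion of Theorem 2, noting that $\bar a\ge c/\tau(K)$ by (14). ∎
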